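# TRACKING A MOVING STATE ON A LATTICE BY SEQUENTIAL SELECTION OF EXPERIMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hidden state follows a known Markov chain. At each stage one experiment with bounded likelihood ratios is selected, and the current state is guessed. We determine asymptotically the least long-run frequency of wrong guesses. The main theorem treats a state that moves between neighboring elements of a finite distributive lattice, as in cognitive diagnosis with learning and forgetting, or group testing with failures and repairs. For fixed response distributions, it gives the optimal error rate with exact constants, uniformly in the lattice and the chain, as $\varepsilon(k+\log(1/p_*))\to0$. Here $\varepsilon$ is the largest probability of leaving a state, $p_*$ is the smallest probability of a move, and $k$ is the largest number of upper covers. We also find the optimal rate for a slow chain in any fixed identifiable finite model. There the Shannon entropy procedure comes arbitrarily close to the optimum once a little random sampling is added.

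KEY WORDS: distributive lattice, hidden Markov chain, cognitive diagnosis, group testing, sequential selection of experiment, ladder variables.

## 1. Introduction: Motivation and Earlier Work.

A tutoring system questions a student in order to learn which skills the student has. Tatsuoka and Ferguson (2003) treated this as classification on a finite partially ordered set of knowledge states. An item is labelled by a state $e$. The response has density $f$ if the student is at or above $e$, and density $g$ if not. They found the fastest rate at which the posterior can concentrate on the true state, computed it for lattices, and showed that simple one-step procedures attain it there. Their true state never changes. Students, however, learn and forget, and the system needs to know the state they are in now. Hidden Markov models of learning are in common use for this reason (Corbett and Anderson (1994)).

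Group testing has the same structure, with the set of sound objects as the state. When objects fail and are repaired over time, it too becomes a problem of tracking.

We therefore let the state be a Markov chain, and ask how small the long-run proportion of misclassifications can be made. This is a partially observed control problem, on a state space that may be exponentially large in the number of skills or objects.

The simplest case has no choice of experiment. For a fixed finite chain slowed down by a factor $\varepsilon$, Khasminskii and Zeitouni (1996) showed that the error rate is asymptotic to an explicit multiple of $\varepsilon\log(1/\varepsilon)$. Selection of experiments for a motionless state goes back to Chernoff (1959); see also Nitinawarat, Atia and Veeravalli (2013). For the detection of a single change in a fixed model, Veeravalli, Fellouris and Moustakides (2024) found the optimal delay to first order. Xu, Mei and Moustakides (2021) treated the scanning of a fixed number of streams to second order. Mistake bounds for a target moving on a graph, under a different kind of feedback, are given by Emamjomeh-Zadeh et al. (2020).

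When the model is held fixed, the time needed to find *where* the state has gone is of lower order, and the number of neighbors of a state plays no part in the delay. On a large lattice this time can be the main source of error. Our main result is a formula that holds uniformly in the lattice and accounts for this time with exact constants. It shows that learning and forgetting are quite different problems. A newly learned skill must be searched for one candidate at a time, while a forgotten skill can be located by pooling.

Two parts of the formula have forerunners in other subjects. Visiting frequencies proportional to square roots are familiar from broadcast scheduling (Ammar and Wong (1985)). The balance between detecting and decoding a message appears in asynchronous communication (Chandar, Tchamkerten and Tse (2013)).

Section 2 treats a fixed finite model. Section 3 contains the main theorem. Section 4 describes procedures that attain the two bounds. Proofs are deferred to the Appendix.

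## 2. Optimal Error Rates in a Fixed Model.

Let $\theta_0,\theta_1,\ldots$ be a stationary irreducible Markov chain on a finite set $S$ with at least two elements. Its transition matrix $P$ is known, and its stationary distribution is $\mu$. At stage $n$ an experiment $e_n$ is selected from a finite set $\mathcal E$, using past responses and independent randomization. A response $X_n$ with density $f(x|e_n,\theta_n)$ is observed, and a state $\hat\theta_n$ is reported. Experiments do not affect the chain.

**Definition.** *The error rate of a procedure is*
$$R=\limsup_{n\to\infty}\frac1n\sum_{i=1}^n \mathbf P(\hat\theta_i\ne\theta_i).$$
*The optimal error rate $R^*$ is the infimum of $R$ over all procedures.*

Throughout the paper we assume that, for a constant $\lambda$,
$$|\log (f(x|e,i)/f(x|e,j))|\le\lambda\qquad\text{for all }x,e,i,j. \tag{1}$$
This holds, for example, for Bernoulli responses with success probabilities in $(0,1)$. Write $K(f,g)=\int f\log(f/g)$. An experiment *separates* two states if it gives them different response distributions. The model is *identifiable* if any two states are separated by some experiment. Put
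$$K^*(i,j)=\max_{e\in\mathcal E}K\big(f(\cdot|e,j),f(\cdot|e,i)\big).$$

**Theorem 2.1.** *Fix an identifiable model. Let $P(i,j)=\varepsilon Q(i,j)$ for $i\neq j$, where the rates $Q(i,j)$ are fixed and irreducible. Then, as $\varepsilon\to0$,*
$$R^*\sim\Gamma\,\varepsilon\log(1/\varepsilon),\qquad \Gamma=\sum_{i\ne j}\frac{\mu(i)Q(i,j)}{K^*(i,j)}. \tag{2}$$

**Remarks.**

1. With a single experiment, (2) is the formula of Khasminskii and Zeitouni. The number $K^*$ is the one that governs the detection delay in Veeravalli et al. (2024).

2. The linear program of the motionless problem is absent. After a move from $i$ to $j$, only the old state has large posterior odds against $j$. No compromise among several rivals is needed.

## 3. Lattices of Arbitrary Size.

Let $\mathcal L$ be a finite distributive lattice. The experiments are the elements $e\in\mathcal L$. The response has density $f$ if $e\le\theta_n$ and density $g$ otherwise, where $f$ and $g$ are fixed, distinct and satisfy (1).

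By Birkhoff's representation (Davey and Priestley (1990)), the elements of $\mathcal L$ are the down-sets of a partially ordered set of *attributes*. These may be thought of as skills with prerequisites. To *test* a set $A$ of attributes is to use the smallest down-set containing $A$. The response then has density $f$ exactly when $A\subseteq\theta_n$.

The state space $S$ may be $\mathcal L$ itself or any upward closed subset with at least two elements. For $s\in S$, let $C_s$ and $D_s$ be its upper and lower covers in $S$. Together these are the *neighbors* of $s$, and each differs from $s$ in one attribute. We assume that, for $j\ne s$, $P(s,j)>0$ if and only if $j$ is a neighbor of $s$. Let $p_*$ be the least of these positive probabilities, and put
$$\varepsilon_s=1-P(s,s),\qquad \varepsilon=\max_s\varepsilon_s,\qquad k=\max_s|C_s|,\qquad \tau=k+\log(1/p_*).$$

Two quantities depending only on $f$ and $g$ enter the result.

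*The search constant.* For independent responses let $Z_n=\prod_{i\le n}f(X_i)/g(X_i)$ and $N=\inf\{n:Z_n<1\}$. Put $z_1=\mathbf E_gZ_N$, $z_2=\mathbf E_gZ_N^2$, and
$$\kappa=\frac{(1-z_2)\,\mathbf E_gN}{2(1-z_1)^2}. \tag{3}$$
Always $\kappa\ge1/2$. For binary responses that are wrong with probability $q<1/2$, we have $Z_N=q/(1-q)$ and $\mathbf E_gN=1/(1-2q)$, so that $\kappa=1/(2(1-2q)^2)$.

*The coding time.* For $0\le x\le1$ let $g_x=xg+(1-x)f$, and let
$$I(x)=xK(g,g_x)+(1-x)K(f,g_x)$$
be the corresponding mutual information. Define
$$t(h,h')=\min\{u\ge0:\ uI(x)\ge h\text{ and }uxK(g,f)\ge h'\text{ for some }x\in[0,1]\}. \tag{4}$$

Now set
$$r(s)=\kappa\Big(\sum_{c\in C_s}\sqrt{P(s,c)}\Big)^2+\frac{\log(1/\varepsilon_s)}{K(f,g)}\sum_{c\in C_s}P(s,c)+\sum_{d\in D_s}P(s,d)\;t\Big(\log\frac{\varepsilon_s}{P(s,d)},\,\log\frac1{P(s,d)}\Big). \tag{5}$$

**Theorem 3.1.** *Fix $f$ and $g$. Uniformly over all $\mathcal L$, $S$ and $P$ as above,*
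$$\frac{R^*}{\sum_s\mu(s)r(s)}\to1\qquad\text{as }\varepsilon\tau\to0.$$
*The lower bound on $R^*$ holds even if the lattice is not distributive.*

The first term of (5) is the cost of finding which attribute has been gained. It arises because an experiment on a lattice separates $s$ from at most one upper cover, a fact also used by Tatsuoka and Ferguson. The second term is the cost of gathering enough evidence to report the gain. These two costs add.

For a lost attribute the two costs do not add, because a pooled test helps both to detect the loss and to locate it. In (4), $x$ is the fraction of candidates placed in each pool. The first constraint locates the loss and the second detects it.

**Example 3.1.** Let $S$ consist of all subsets of $k$ skills, and let each move to a neighbor have probability $p$. The condition $\varepsilon\tau\to0$ is equivalent to $k^2p\to0$. Since $t(h,h')=h'/K(g,f)+O(h)$ for $0\le h\le h'$, the theorem gives
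$$R^*\sim\frac{\kappa k^2p}4+\frac{kp\log(1/p)}2\Big(\frac1{K(f,g)}+\frac1{K(g,f)}\Big).$$
The formula is thus valid in the whole range in which its right side tends to zero. Theorem 2.1 sees only the second term, which is negligible once $k$ is large compared with $\log(1/p)$.

**Example 3.2.** In group testing with $m$ objects and at most $k$ defectives, the possible sets of sound objects are upward closed. For instance, take $k=1$. When all objects are sound, let each fail with probability $\varepsilon/m$, and let a defective be repaired with probability $\varepsilon$. If $\varepsilon\to0$ and $\varepsilon\log m\to0$, then
$$R^*\sim\frac\varepsilon2\Big(\frac{\log(1/\varepsilon)}{K(f,g)}+t\big(\log m,\log(m/\varepsilon)\big)\Big).$$
As $\log m/\log(1/\varepsilon)$ runs from $0$ to $\infty$, the coding time passes from $\log(1/\varepsilon)/K(g,f)$ to $\log m$ divided by the channel capacity $\max_xI(x)$.

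## 4. Procedures for Selecting Experiments.

Let $\pi_n$ be the posterior distribution of $\theta_n$, so that $\pi_nP$ is the predictive distribution of $\theta_{n+1}$. The *Shannon entropy procedure* (Lindley (1956), DeGroot (1962)) selects $e_{n+1}$ to minimize the expected entropy of $\pi_{n+1}$.

In the poset model, the class $\mathcal U$ of Tatsuoka and Ferguson consists of procedures that maximize $U(x_e)$, where $x_e$ is now the predictive mass of $\{j:j\ge e\}$. The only property of $U$ that we need is that $U(x)$ lies between two positive multiples of $\min(x,1-x)$ near $0$ and $1$. Their halving algorithm is an example.

The *$\xi$-randomized* version of a procedure replaces its choice, with probability $\xi$, by a uniformly chosen experiment. It reports a state of largest posterior probability.

**Theorem 4.1.** *In the setting of Theorem 2.1, let $0<\xi<1$. The $\xi$-randomized Shannon entropy procedure satisfies*
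$$\limsup_{\varepsilon\to0}\frac{R}{\varepsilon\log(1/\varepsilon)}\le\frac{\Gamma}{1-\xi}.$$
*If every experiment separates every pair of states, one may take $\xi=0$. In the poset model with moves only between comparable states, the bound holds for the $\xi$-randomized version of every procedure in $\mathcal U$.*

There is a simple reason for this. When $i$ is nearly certain and $j$ is its main rival, the entropy procedure maximizes $K(f(\cdot|e,j),f(\cdot|e,i))$. For confirming a motionless state $i$, the arguments of $K$ are in the wrong order. For catching a move from $i$ to $j$, they are in the right order.

We make no claim that these one-step procedures attain the uniform bound of Theorem 3.1. For that purpose we construct a *scanning procedure*, with a small parameter $\eta>0$. It keeps a working state $s$, called the *anchor*. For a given $s$ and its neighbors $j$, write
$$\delta=\varepsilon_s,\qquad L=\log(1/\delta),\qquad q_j=P(s,j)/\delta,\qquad T=\lceil(\tau/\varepsilon)^{1/2}\rceil. \tag{6}$$

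*Checks.* A check of a neighbor $j$ tests the attribute in which $j$ and $s$ differ $\lceil C_0L\rceil$ times. Only at the end are the responses examined, and $j$ is accepted if the likelihood ratio favors it. The constant $C_0$ is chosen so that both error probabilities are at most $\delta^2$ when the attribute does not change during the check. On acceptance, the anchor moves to $j$ and all work in progress is abandoned.

*Channels.* Each $c\in C_s$ forms a channel by itself. Each nonempty class
$$\{d\in D_s:\ H/(1+\eta)\le\log(1/P(s,d))<H\},\qquad H=(1+\eta)^iL,\quad i\ge1,$$
also forms a channel. A class has at most $e^{H-L}$ members. For a channel $b$, put $\omega_b=(\sum_{j\in b}q_j)^{1/2}$.

A *screen* of $b$ with threshold $A$ repeatedly tests the set of attributes in which members of $b$ differ from $s$. It follows the likelihood ratio of "the state is in $b$" against "the state is $s$". It stops when the ratio falls below $1$, or when it reaches $A$, in which case it *fires*.

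*Visits.* A visit to a channel begins with a screen. If the screen does not fire, the visit ends, and its *value* $Z$ is the final ratio. If it fires, then $Z=0$ and the visit continues as follows.

- For an upper cover $c$, the threshold is $A=L/\delta$. On firing, $c$ is proposed and checked.
- For a class, let $u_b=\lceil t(H-L+2\eta H,\,H+2\eta H)\rceil$, let $x$ attain this minimum in (4), and take $A=u_b^3$. On firing, test $u_b$ random pools, each containing each attribute of the class independently with probability $x$. A member $d$ *qualifies* if its log likelihood ratio on these tests is at least $H-L+\eta H$ against independent $g_x$ responses, and at least $H+\eta H$ against $s$. If exactly one member qualifies, it is proposed and checked.

The report is the anchor, except during the check in a visit, when it is the proposed state.

*The schedule.* Visits are ordered by a virtual clock and grouped into *epochs*. Let $(N_b,Z_b)$ be the length and value of a visit to $b$ when the state stays at $s$, and put
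$$v_b=\omega_b\,\mathbf EN_b/\mathbf E(1-Z_b),\qquad v=\sum_bv_b.$$
A visit to $b$ with value $Z$ books the next visit to $b$ for $(1-Z)/\omega_b$ units of virtual time later. At the start of an epoch, the first bookings are drawn independently from the equilibrium distributions of the gaps $(1-Z_b)/\omega_b$. Visits are made in order of virtual time, with no idle stages. A new epoch begins when the anchor moves, or when the next booking lies beyond an independent exponential *horizon* with mean $T/v$.

*The audit.* Each stage is given to the audit with probability $\eta$, independently. The other stages, called *main stages*, are used for visits. The audit runs in rounds, each with two parts.

1. Screen the upper covers in turn with threshold $1/\delta$, for at most $C_1(k+L)$ audit stages in all, where $C_1$ is a large constant. Check the first one that fires.
2. List the attributes belonging to $D_s$. Look for the first missing one by noisy binary search, testing initial segments of the list. Check the resulting lower cover.

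A new round begins when the last one ends or the anchor moves.

**Theorem 4.2.** *Under the assumptions of Theorem 3.1, with $\mathcal L$ distributive, the scanning procedure has*
$$R\le(1+O(\eta)+o(1))\sum_s\mu(s)r(s).$$
*The constant in $O(\eta)$ depends only on $f$ and $g$. For fixed $\eta$, the term $o(1)$ tends to zero uniformly as $\varepsilon\tau\to0$.*

## Appendix. Proofs.

The letters $c_0$ and $C$ denote positive constants that may change from line to line. Constants may depend on $\eta$, except those in terms written $O(\eta)$. By (1), every log likelihood ratio below has bounded increments, so Azuma's inequality bounds its deviation from the sum of its conditional mean increments.

**Proof of Theorem 2.1.** The upper bound follows from Theorem 4.1 on letting $\xi\to0$.

For the lower bound, put $L=\log(1/\varepsilon)$ and $R_n=\mathbf P(\hat\theta_n\ne\theta_n)$, and take $n$ large. Fix $i,j$ with $Q(i,j)>0$, and $\nu$ with $1\le n-\nu+1\le(1-\eta)L/K^*(i,j)$. Let $A$ be the event that $\theta_{\nu-1}=i$ and $\theta_\nu=\cdots=\theta_n=j$. Let $A'$ be the event that $\theta_{\nu-1}=\cdots=\theta_n=i$.

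The data before stage $\nu$ have the same law given either event. Given $A$, the log likelihood ratio of $A$ against $A'$ is therefore at most $(1-\eta/2)L$ with probability $1-o(1)$. Since $\mathbf P(A')\ge\mu(i)/2$,
$$\mathbf P(\hat\theta_n=j\mid A)\le o(1)+\varepsilon^{-1+\eta/2}\,\mathbf P(\hat\theta_n=j\mid A')\le o(1)+C\varepsilon^{-1+\eta/2}R_n.$$
The events $A$ for different $(\nu,i,j)$ are disjoint, and have probabilities $(1-o(1))\mu(i)\varepsilon Q(i,j)$. Summing over them gives
$$R_n\ge(1-\eta-o(1))\Gamma\varepsilon L-C\varepsilon^{\eta/2}LR_n.$$
Since $\eta$ is arbitrary, (2) follows. ∎

We precede the proof of Theorem 3.1 with a proposition that explains $\kappa$. The use of the all-time extremum of a random walk is borrowed from optimal stopping (Darling, Liggett and Taylor (1972)). Write $\Lambda=f(X)/g(X)$.

**Proposition 1.** *There is a concave differentiable function $V$ on $[0,\infty)$ such that*
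$$0\le V(x)\le2\sqrt x,\qquad V'(x)\ge(1-x)^+,\qquad V(x)-\mathbf E_gV(x\Lambda)\le\frac1{4\kappa}.$$

**Proof.** Let $J=\inf_{n\ge0}Z_n$ under $f$. By change of measure, $\mathbf P_f(N<\infty)=z_1$ and $\mathbf E_f[Z_N;N<\infty]=z_2$. Hence $\iota=\mathbf E_fJ$ satisfies $\iota=1-z_1+z_2\iota$, so $\iota=(1-z_1)/(1-z_2)$. Define
$$V(0)=0,\qquad V'(x)=\mathbf E_f(1-xJ/\iota)^+.$$
Then $V$ is concave, and $V'(x)\ge(1-x)^+$ by Jensen's inequality, with equality for $x\le\iota$. Since $1/Z_n$ is a martingale under $f$, we have $V'(x)\le\mathbf P_f(J<\iota/x)\le\min(1,1/x)$. This gives $V(x)\le2\sqrt x$.

Let $\phi(x)=V(x)-\mathbf E_gV(x\Lambda)$. Under $f$, $J$ has the law of $\min(1,\Lambda J)$ with $\Lambda$ and $J$ independent. Therefore
$$\phi'(x)=V'(x)-\mathbf E_fV'(x\Lambda)=\mathbf E_f\big[(1-x\min(1,\Lambda J)/\iota)^+-(1-x\Lambda J/\iota)^+\big].$$
This is nonnegative, and it vanishes for $x\ge\iota$. So $\phi\le\phi(\iota)$, with equality on $[\iota,\infty)$.

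The process $V(\iota Z_n)$ has bounded increments, because $xV'(x)\le1$. Optional stopping at $N$ gives
$$\phi(\iota)\,\mathbf E_gN=V(\iota)-\mathbf E_gV(\iota Z_N)=\iota(1-z_1)-\tfrac12\iota^2(1-z_2)=\tfrac12\iota(1-z_1).$$
By (3), $\phi(\iota)=1/(4\kappa)$. ∎

We next record some facts used for both Theorem 3.1 and Theorem 4.2. The function $I$ is concave, and $I(x)\le xK(g,f)$. Adding tests with $x=1/2$ in (4) therefore shows that
$$t(h+y,h'+y)\le t(h,h')+y/I(1/2)\qquad(y\ge0). \tag{7}$$
In particular, $h'/K(g,f)\le t(h,h')\le h'/I(1/2)$ for $0\le h\le h'$.

For a given $s$, use the notation (6) and put
$$B=\Big(\sum_{c\in C_s}\sqrt{q_c}\Big)^2,\qquad h_d=\log(1/q_d),\qquad t_d=t(h_d,h_d+L),$$
$$\rho=\frac{r(s)}\delta=\kappa B+\frac L{K(f,g)}\sum_{c\in C_s}q_c+\sum_{d\in D_s}q_dt_d .$$
Then $B\le k$, and both $t_d$ and $\rho$ lie between $c_0L$ and $C\tau$. As $\varepsilon\tau\to0$, we have uniformly in $s$
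$$L\to\infty,\qquad \tau/T\to0,\qquad \varepsilon T\to0.$$
All the terms $o(\cdot)$ in these two proofs are uniform in $\mathcal L$, $S$, $P$ and $s$.

**Proof of Theorem 3.1.** The upper bound follows from Theorem 4.2. We prove the lower bound, for any lattice.

Cut time into blocks of $T$ stages. Condition on the whole past at the start of a block, including the state $s$, which has distribution $\mu$. Number the stages of the block $1,\ldots,T$. Let $\mathbf P_0$ be the law of the data if the state stays at $s$. Let $\mathbf P_{\nu,j}$ be the law if the state is $s$ before stage $\nu$ and $j$ from then on. Put
$$F=\sum_{n\le T}\mathbf P_0(\hat\theta_n\ne s),\qquad M_j=P(s,j)\sum_{\nu\le n\le T}\mathbf P_{\nu,j}(\hat\theta_n\ne j).$$
The expected number of errors in the block is at least $(1-\varepsilon T)(F+\sum_jM_j)$. It is thus enough to prove, for each small $\eta$, that
$$\frac F2+\sum_{c\in C_s}M_c\ge T\delta\Big(\kappa B+\frac L{K(f,g)}\sum_cq_c-(O(\eta)+o(1))\rho\Big), \tag{8}$$
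$$\frac F2+\sum_{d\in D_s}M_d\ge T\delta\Big(\sum_dq_dt_d-(O(\eta)+o(1))\rho\Big). \tag{9}$$

*Upward moves.* Write $K=K(f,g)$ and $p_c=P(s,c)$. Let $w_n^c=p_c\sum_{\nu\le n}d\mathbf P_{\nu,c}/d\mathbf P_0$, computed on the first $n$ stages. This is a multiple of the Shiryaev–Roberts statistic. It satisfies $w_0^c=0$ and $w_n^c=(w_{n-1}^c+p_c)\Lambda_n^c$, where $\Lambda_n^c=f(X_n)/g(X_n)$ if $e_n$ separates $s$ from $c$, and $\Lambda_n^c=1$ otherwise. Two upper covers of $s$ have meet $s$, so $e_n$ separates $s$ from at most one $c$.

Since $M_c=\sum_n\mathbf E_0[w_n^c;\hat\theta_n\ne c]$, the numbers $y_n=\sum_c\mathbf E_0\min(w_n^c,1/2)$ satisfy
$$\sum_{n\le T}y_n\le F/2+\sum_cM_c. \tag{10}$$

Put $a_c=2\kappa\sqrt{p_c\delta B}$. Then
$$\sum_ca_c=2\kappa\delta B,\qquad \frac{a_c^2}{4\kappa p_c}=\kappa\delta B,\qquad p_c\le a_c=o(1). \tag{11}$$
Fix $c$ and drop it from the notation. Let $a'=a/\eta^2$ and $\beta=\min(K,1)/4$. We may assume $a'<\beta$. Define
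$$G(w)=\frac{a^2}pV\Big(\frac wa\Big)+\frac{\Psi(w)}K,\qquad \Psi(w)=w\log\frac{\beta+w}{a'+w}.$$
Direct calculation gives
$$0\le\Psi(w)\le\min\Big(w\log\frac\beta{a'},\,\beta\Big),\quad \Psi'(w)\ge\log\frac\beta{a'}-1-\frac{\min(w,\beta)}{a'},\quad \Psi''(w)\ge-\min\Big(\frac1w,\frac2{a'}\Big).$$

Let $x=w_{n-1}+p$. By Proposition 1 and the bound on $\Psi'$,
$$G(x)-G(w_{n-1})\ge a-\min(x,a)+\frac pK\Big(\log\frac\beta{a'}-1\Big)-\frac{\eta^2}K\min(x,1/2). \tag{12}$$
Both $\Psi(w)+w\log w$ and $\Psi(w)+w^2/a'$ are convex. Jensen's inequality and $0\le\Psi\le\beta$ therefore give
$$\Psi(x)-\mathbf E_g\Psi(x\Lambda)\le\Delta(x):=\min\big(Kx,\ x^2\,\mathrm{Var}_g(\Lambda)/a',\ \beta\big).$$
Hence, by Proposition 1 and (11),
$$G(x)-\mathbf E_0[G(w_n)\mid\text{past},e_n]\le\kappa\delta B\,\mathbf 1\{e_n\text{ separates }s\text{ from }c\}+\Delta(x)/K. \tag{13}$$

We claim that
$$\min(x,a)+\Delta(x)/K\le(1+O(\eta))\min(x,1/2). \tag{14}$$
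The left side is always at most $a+\beta/K\le1/2$. If $x\le a/\eta$, then $\Delta(x)=O(\eta)x$. If $x>a/\eta$, then $a<\eta x$ and $\Delta(x)\le Kx$. This proves (14).

Also $a/\delta\le C\rho$, so $\log(\beta/a')\ge L-o(\rho)$. Combine (12)–(14), sum over $c$, and use (11) to obtain
$$\sum_c\mathbf E_0\big[G_c(w_n^c)-G_c(w_{n-1}^c)\big]\ge\delta\Big(\kappa B+\frac LK\sum_cq_c-o(\rho)\Big)-(1+O(\eta))\,y_{n-1}. \tag{15}$$

Choose $n_0\in((1-\eta)T,T]$ with $y_{n_0}\le\sum_ny_n/(\eta T)$, and sum (15) over $n\le n_0$. The left side becomes $\sum_c\mathbf E_0G_c(w^c_{n_0})$, which we bound in two parts. Since $\log(\beta/a')\le\tau$, the terms in $\Psi$ contribute at most $\tau y_{n_0}/K=o(\sum_ny_n)$. Since $\mathbf E_0w_{n_0}^c\le p_cT$ and $\sum_cp_c/a_c\le1$, the terms in $V$ contribute at most
$$8\kappa^2\delta B\sum_c\sqrt{p_cT/a_c}\le8\kappa^2\delta B\sqrt{kT}=o(T\delta\rho).$$
Together with (10), this proves (8).

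*Downward moves.* Discard those $d$ with $t_d<\eta\rho$, at a cost of at most $\eta T\delta\rho$ in (9). For any other $d$, consider the pairs $\nu\le n\le T$ with $u=n-\nu+1\le(1-\eta)t_d$. There are $(1-\eta-o(1))Tt_d$ such pairs. Put $y=\eta I(1/2)t_d/2$. By (7), every $x\in[0,1]$ satisfies
$$uI(x)<h_d-y\qquad\text{or}\qquad uxK(g,f)<h_d+L-y. \tag{16}$$

For $x\in\{0,1/u,\ldots,1\}$, let $\mathbf P_\nu^x$ be the law that agrees with $\mathbf P_0$, except that from stage $\nu$ on the experiments $e\le s$ have response density $g_x$. This law does not depend on $d$. Let $\hat x$ be the fraction of the stages $\nu,\ldots,n$ at which $s$ is separated from $d$.

Under $\mathbf P_{\nu,d}$, the conditional mean increments of $\log d\mathbf P_{\nu,d}/d\mathbf P_0$ up to stage $n$ add up to $u\hat xK(g,f)$. Those of $\log d\mathbf P_{\nu,d}/d\mathbf P_\nu^x$ add up to at most $u[\hat xK(g,g_x)+(1-\hat x)K(f,g_x)]$, which equals $uI(\hat x)$ when $x=\hat x$. All $u+2$ log likelihood ratios are within $y/2$ of these sums, except with probability $2(u+2)e^{-c_0t_d}=o(1)$. Applying (16) at $\hat x$ and changing measure,
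$$q_d\,\mathbf P_{\nu,d}(\hat\theta_n=d)\le o(1)\,q_d+e^{-y/2}\Big(\sum_x\mathbf P_\nu^x(\hat\theta_n=d)+\delta^{-1}\mathbf P_0(\hat\theta_n=d)\Big).$$

Here $y/2\ge c_0(u+\rho)$. Multiply by $\delta$ and sum over $d$ and the chosen pairs. The total weight of correct reports is at most
$$o(T\delta\rho)+\sum_{u\ge1}e^{-c_0(u+\rho)}\big((u+1)T\delta+F\big)=o(T\delta\rho)+o(F).$$
This proves (9). ∎

**Proof of Theorem 4.1.** Put $L=\log(1/\varepsilon)$, fix a small $\eta$, and condition on the path of the chain. During a stay in state $j$, write
$$w_n(l)=\pi_n(l)/\pi_n(j),\qquad W_n=\sum_{l\ne j}w_n(l),\qquad Y_n=\sum_{l\ne j}w_n(l)^\alpha,$$
where $0<\alpha<1$. By (1) and irreducibility, $Y_n\le\varepsilon^{-C}$ always.

Passing from $\pi_n$ to $\pi_nP$ increases each $w_n(l)$ by at most $C\varepsilon(1+W_n)$. Each $l\ne j$ is separated from $j$ with probability bounded away from zero. So there is $\gamma<1$, depending on $\alpha$ and $\xi$, such that for small $\varepsilon$
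$$\mathbf E[Y_{n+1}\mid\text{past}]\le\gamma Y_n+C\varepsilon^\alpha. \tag{17}$$
Since $Y_n\ge W_n^\alpha$, this has two consequences within the stay, for a large enough constant $C_2$.

(a) After $C_2L$ stages, $\mathbf P(W_n\ge y)\le C(\varepsilon/y)^\alpha$.

(b) The conditional probability that $W>\varepsilon^\eta$ throughout stages $n,\ldots,n+u$ is at most $Y_n\varepsilon^{-\alpha\eta}((1+\gamma)/2)^u$.

We use these with $\alpha=1/2$ and with one value $\alpha>1/(1+\eta)$. The posterior mode is the best report, so it suffices to bound the error of another one. Let $\tilde\theta_n$ be the most recent state against which the posterior odds were at most $\varepsilon^\eta$.

Suppose first that the chain has not moved in the last $2C_2L$ stages. Then $\tilde\theta_n\ne\theta_n$ requires that, during the last $C_2L$ stages, either $W>\varepsilon^\eta$ throughout or $W\ge\varepsilon^{-\eta}$ at some time. By (a) and (b) with the larger $\alpha$, this has probability $o(\varepsilon)$. Two moves in the last $3C_2L$ stages also have probability $o(\varepsilon)$.

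It remains to consider a single move $i\to j$ at a stage $\nu>n-2C_2L$, after a stay of at least $C_2L$ stages in $i$. For each $\nu$ this has probability at most $\mu(i)\varepsilon Q(i,j)$. The theorem follows if we show that the conditional probability of error is $o(1)$ whenever
$$n-\nu\ge\Big(\frac1{(1-\xi)K^*(i,j)}+O(\eta)\Big)L.$$

Take $\alpha=1/2$. By (a), applied to the stay in $i$, we may assume that $w_\nu(i)\le C/\varepsilon$ and $w_\nu(l)\le C\varepsilon^{-\eta}$ for $l\ne i,j$. Let $Y'_n=\sum_{l\ne i,j}w_n(l)^{1/2}$. As for (17),
$$\mathbf E[Y'_{n+1}\mid\text{past}]\le\gamma Y'_n+C\sqrt\varepsilon\,(1+Y_n).$$
Iterating the two inequalities gives
$$\mathbf E\big[Y'_{\nu+u}+\sqrt\varepsilon\,Y_{\nu+u}\big]\le C(\varepsilon^{-\eta/2}+u)\gamma^u+C\sqrt\varepsilon .$$
With probability $1-o(1)$, therefore, $Y'+\sqrt\varepsilon\,Y\le\varepsilon^{\eta/2}$ at every stage from $\nu+O(\eta)L$ to $n$.

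At such a stage, as long as $w(i)\ge\varepsilon^{-\eta}$, the predictive mass $x$ of $j$ is $o(1)$, and that of $S\setminus\{i,j\}$ is $o(x)$. The expected reduction in entropy from $e$ is then $x[K(f(\cdot|e,j),f(\cdot|e,i))+o(1)]$. So the entropy procedure selects an experiment attaining $K^*(i,j)$. A procedure in $\mathcal U$ selects an experiment separating $i$ from $j$, and for comparable states every such experiment attains $K^*(i,j)$.

Thus each response lowers $\log w(i)$ by at least $(1-\xi)K^*(i,j)$ in conditional mean, while prediction raises it by at most $C\varepsilon$. With probability $1-o(1)$, $w(i)$ falls below $\varepsilon^{-\eta}$ within $(1+\eta)L/((1-\xi)K^*(i,j))$ stages. By (b), $W$ then falls to $\varepsilon^\eta$ within $O(\eta)L$ more stages, with probability $1-o(1)$. By (17), it returns to $\varepsilon^{-\eta}$ by stage $n$ only with probability $o(1)$. ∎

The proof of Theorem 4.2 rests on two propositions. The first shows that the audit repairs a wrong anchor. The *distance* is the number of attributes in which the anchor and the state differ.

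We use the following result of Feige et al. (1994). Suppose that the entries of a monotone zero-one sequence of length $m$ can be probed, each answer being wrong independently with a fixed probability below $1/2$. Then the first one can be located with probability at least $1/2$ in $O(\log(m+1))$ probes. A randomized test of $f$ against $g$ turns our responses into such answers.

**Proposition 2.** *From any stopping time at which the distance is $1$ or $2$, the expected time until it is $0$ is $O(\tau)$. From any other distance the expected time is finite.*

**Proof.** Since $|D_s|\le1/p_*$, a round uses at most $C\tau$ audit stages. Suppose that a round begins with anchor $s$ and state $\theta\ne s$, and imagine both held fixed.

If $\theta\not\subseteq s$, a minimal attribute of $\theta\setminus s$ belongs to an upper cover. The screens of absent attributes take $O(k)$ stages in expectation, and one of them fires with probability at most $k\delta=o(1)$. The screen of the first present attribute takes $O(L)$ stages in expectation, and fires with probability at least $1-z_1$. By Markov's inequality, the time limit removes at most half of this probability if $C_1$ is large.

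If $\theta\subset s$, removing a maximal attribute of $s\setminus\theta$ gives a lower cover above $\theta$, which lies in $S$. So binary search finds a missing attribute with probability at least $1/2$.

In either case, with conditional probability at least $c_0$, the anchor or the state moves before the round ends.

Let $\sigma$ be the time until the distance is $0$, truncated at a fixed bound. Counting audit stages and rounds gives
$$\eta\,\mathbf E\sigma\le C\tau\big(1+\mathbf E[\text{moves of the anchor or the state up to }\sigma]\big).$$
Call a move of the anchor *wrong* if it increases the distance. The other moves of the anchor number at most the initial distance, plus the wrong moves, plus the moves of the state. A wrong move comes from a check already in progress at the start, from a check during which the state moved, or from a check that erred. At most two checks are in progress at any time. At each stage, the state moves with probability at most $\varepsilon$, and a check errs with probability at most $\varepsilon^2$. Hence
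$$\mathbf E\sigma\le C\tau(\text{initial distance}+\varepsilon\,\mathbf E\sigma).$$
Since $\varepsilon\tau\to0$, the result follows on removing the truncation. ∎

We next collect some facts about visits.

(i) If the state stays at $s$, a screen fires with probability at most $1/A$. In a class, some member then qualifies with probability at most $e^{H-L}e^{-H-\eta H}\le\delta/L$. So every visit produces a proposal with probability at most $\delta/L$. The part of a visit after the screen has second moment $o(1)$. It follows that $\mathbf EN_b^2\le C$ and $\mathbf E(1-Z_b)\ge c_0$. For an upper cover, $\mathbf EN_b$, $\mathbf EZ_b$ and $\mathbf EZ_b^2$ tend to $\mathbf E_gN$, $z_1$ and $z_2$.

(ii) If the state stays at $j\in b$, visits to other channels behave as they do under $s$. Each firing in $b$ leads to the proposal and acceptance of $j$ with probability $1-o(1)$. For a class, this is because $j$ qualifies by the law of large numbers. The responses are independent with density $g_x$, and are independent of the pool memberships of any other member. So some other member qualifies with probability at most $e^{H-L}e^{-(H-L+\eta H)}=o(1)$.

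(iii) By (7), $u_b\le(1+O(\eta))t_d$ for each $d$ in a class $b$. Since $\sum_dq_d(h_d+L)\le C\rho$, the $i$th class has $\omega_b^2\le\min(1,C\rho(1+\eta)^{-i})$. The sum of $\omega_b$ over classes is thus $O(\log\rho)$, and
$$v=(1+o(1))\frac{\mathbf E_gN}{1-z_1}\sqrt B+O(\log\rho). \tag{18}$$

Consider an epoch that begins with the state equal to the anchor $s$. Its *null schedule* is the sequence of visits that would be made if the state stayed at $s$ and nothing were accepted. In virtual time, the channels form independent stationary renewal processes, and channel $b$ uses main stages at mean rate $v_b$. So the number $N_0$ of main stages before the horizon has mean $T$.

Suppose that the state becomes $j$ from the $n$th main stage on. In the *ideal continuation*, the state then stays at $j$, the horizon and the audit are ignored, and proposals other than $j$ are rejected. It ends when $j$ is accepted. Let $Y$ be its length in virtual time, $X'$ its number of main stages, and $X$ the number of these with a wrong report. Define a probability law by
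$$\bar{\mathbf E}[\,\cdot\,]=\frac1T\sum_jq_j\,\mathbf E\sum_{n\le N_0}[\,\cdot\,].$$

**Proposition 3.** *We have $\bar{\mathbf E}X\le(1+O(\eta)+o(1))\rho$, $\ \bar{\mathbf E}X'\le C\rho$, $\ v\,\bar{\mathbf E}Y\le C\rho$ and $\mathbf EN_0^2\le CT^2$.*

**Proof.** Under $\bar{\mathbf E}$, the stage $n$ lies in a visit to channel $b'$ with probability $v_{b'}/v$. That visit is length-biased, and has mean length $O(1)$ in the null schedule by (i). Given its virtual time, the other channels are still independent stationary renewal processes, and the remaining horizon is still exponential with mean $T/v$.

In the next $y$ units of virtual time of the null schedule, a channel $b\ne b'$ therefore uses $v_by$ stages in expectation. The channel $b'$ uses at most $v_{b'}y+O(1)$, by Wald's identity, since its gaps are at most $1/\omega_{b'}$. Taking $y$ to be the remaining horizon gives $\mathbf EN_0^2\le2T(T+O(1))$.

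Let $b$ be the channel of $j$. Suppose that $b$ is an upper cover and $b\ne b'$. The mean virtual wait for the next visit to $b$ is $\mathbf E(1-Z_b)^2/(2\omega_b\mathbf E(1-Z_b))$. Each visit from then on ends without acceptance with probability $z_1+o(1)$, and $\mathbf E[1-Z;\text{ no acceptance}]=z_1-z_2+o(1)$. So the conditional mean of $Y$ is
$$\frac{1+o(1)}{\omega_b}\Big(\frac{1-2z_1+z_2}{2(1-z_1)}+\frac{z_1-z_2}{1-z_1}\Big)=\frac{1+o(1)}{\omega_b}\cdot\frac{1-z_2}{2(1-z_1)}.$$
If $b$ is a class, or if $b=b'$, the conditional mean is $O(1/\omega_b)$, because each new visit succeeds with probability at least $c_0$. The case $b=b'$ has conditional probability $O(\omega_b/v)$. Averaging over $b$ with weights $\omega_b^2$, and using (18) and (3), we obtain
$$v\,\bar{\mathbf E}Y\le v\Big((1+o(1))\frac{1-z_2}{2(1-z_1)}\sqrt B+O(\log\rho)\Big)+O(1)=\kappa B+o(\rho).$$
Given the virtual time of the move, $Y$ depends only on channel $b$. By (ii), the other channels therefore use at most $v\,\bar{\mathbf E}Y+O(1)\le\kappa B+o(\rho)$ stages in expectation.

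It remains to count the stages in $b$. A move that falls after the screen in a null visit to $b$ adds $O(1)$ to the mean, by (i). By (ii), the expected number of firings after the move is at most $1+o(1)$.

Consider any screen of $b$, or the remainder of one that is in progress at the move. Its log likelihood ratio rises by at most $\log A+\lambda$ if it fires, and falls if it does not. By Wald's identity, all these screens together use at most $(1+o(1))L/K(f,g)$ stages in expectation for an upper cover, and $O(\log u_b)$ for a class. The pools use at most $(1+O(\eta)+o(1))t_j$ stages, by (iii). The checks use $O(L)$ stages in expectation, of which $o(L)$ carry a wrong report. Averaging over $j$ gives the bounds on $X$ and $X'$. ∎

**Proof of Theorem 4.2.** We divide time into good epochs and bad periods. A *good epoch* begins with the state equal to the anchor. It ends properly if the horizon is reached before the state moves, or if the state moves once and the anchor follows it. Anything else is a *failure*: a second move of the state, the horizon being reached after the first move, or the acceptance of a wrong state. A failure starts a *bad period*, which lasts until the anchor next moves onto the true state. The initial segment is also treated as a bad period. It has finite expected cost, by the argument that follows.

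*Bad periods.* At a failure the distance is at most $2$. By Proposition 2, each excursion of the distance away from $0$ lasts $O(\tau)$ stages in expectation. It ends by a move of the state, rather than of the anchor, with probability $O(\varepsilon\tau)\le1/2$. So a bad period contains at most two excursions in expectation, and $O(\tau)$ stages in expectation at which the anchor is wrong.

*Wrong reports while the anchor is right.* These occur only during checks in visits. Consider first the visits in which the state has equalled the anchor since the visit began. By (i), they add $O(\sum_s\mu(s)\varepsilon_s)=o(\sum_s\mu(s)r(s))$ to the error rate. Any other such visit was in progress when the state moved onto the anchor. That move is a failure, or the end of an excursion in a bad period, and the visit costs $O(L)=O(\tau)$ errors in expectation. In all, each failure may be charged $O(\tau)$ errors.

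*Good epochs.* Take a good epoch with anchor $s$. Independently of the null schedule, the first move takes effect at a given main stage and goes to $j$ with probability at most $\delta q_j/(1-\eta)$. Each main stage accounts for $1/(1-\eta)$ stages on average. Until the epoch ends or fails, the visits follow the ideal continuation. By Proposition 3, the expected number of errors after the move is at most
$$\frac{T\delta}{1-\eta}\Big(\frac{\bar{\mathbf E}X}{1-\eta}+O(1)\Big)\le(1+O(\eta)+o(1))\,T\delta\rho .$$

The three kinds of failure have probabilities at most
$$CT\delta\,\varepsilon\,\bar{\mathbf E}X',\qquad CT\delta\,\frac{v\,\bar{\mathbf E}Y}{T},\qquad CT\delta^2,$$
respectively. The expected charge for them is $T\delta\rho\cdot O(\varepsilon\tau+\tau/T)=o(T\delta\rho)$. So a good epoch with anchor $s$ is charged at most $(1+O(\eta)+o(1))Tr(s)$ errors in expectation.

Finally we count these epochs. Given the null schedule, a move of the state or a wrong acceptance occurs by the $n$th main stage with probability at most $C\delta n$. The expected number of stages of the epoch spent in state $s$ is therefore at least
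$$\mathbf EN_0-C\delta\,\mathbf EN_0^2=(1-o(1))T.$$
The chain spends a fraction $\mu(s)$ of its time in $s$, and the stay in progress at any given stage has bounded expected remainder. So the long-run expected number of good epochs with anchor $s$ per stage is at most $(1+o(1))\mu(s)/T$. Multiplying by the charge per epoch and summing over $s$ completes the proof. ∎
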